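# Occupancy-Weighted Variance Bounds and the Limits of Decoupling in Undiscounted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret minimization is studied in finite average-reward Markov decision processes with known rewards and unknown transitions. Talebi and Maillard (2018) obtain the leading term $\widetilde O\big(\sqrt{S\sum_{s,a}\mathbf V^\star_{s,a}T}\big)$ for KL-UCRL from a concentration event that is decoupled from the bias function, and ask whether the factor $\sqrt S$ can be removed. We show how far any reward-independent event can go. Let $\rho_{s,a}\le 1$ be the largest long-run frequency with which $(s,a)$ can be played. Then the regret bound
$$\widetilde O\Big(\sqrt{S\textstyle\sum_{s,a}\rho_{s,a}\mathbf V^\star_{s,a}\,T}\Big)$$
is attainable on one event for all rewards, up to a term polylogarithmic in $T$. Our main result is a lower bound for every algorithm in the neighbourhood of a prescribed kernel. It matches this rate on broad classes of kernels with spread-out rows. On an explicit family, we also prove the matching lower bound for an online problem in which the reward changes $O(S)$ times. The cost of decoupling ranges from a logarithmic factor to $\sqrt S$, according to how strongly a policy can concentrate its visits.

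## 1 Introduction

We consider a learner that interacts for $T$ steps, without resets, with a Markov decision process (MDP) having $S$ states and $A$ actions. Playing the pair $z=(s,a)$ yields a known reward $\mu(z)\in[0,1]$ and a next state drawn from an unknown law $p_z$. The kernel $P=(p_z)_z$ is communicating, with diameter at most $D$. We write $pf$ and $\mathbb V_p(f)$ for the mean and variance of $f$ under $p$, and $\mathbb S(f)=\max f-\min f$. The optimal gain and bias are $g^\star$ and $b^\star$, and $\mathbf V^\star_z=\mathbb V_{p_z}(b^\star)$.

**Definition 1 (Regret).** The gap of $z=(s,a)$ is $\varphi(z)=g^\star+b^\star(s)-\mu(z)-p_zb^\star\ge0$. The regret of a run $z_1,\dots,z_T$ is $\mathfrak R_T(\mu)=\sum_t\varphi(z_t)$.

Its expectation is within $D$ of that of $Tg^\star-\sum_t\mu(z_t)$.

**Definition 2 (Occupancy).** The occupancy $\rho_z$ is the optimal gain for the reward $\mathbb I\{\cdot=z\}$, that is, the largest long-run frequency of $z$.

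UCRL2 (Jaksch et al., 2010) and KL-UCRL (Filippi et al., 2010) plan in the most favourable kernel of a confidence set built from transitions alone. Talebi and Maillard (2018) analyse KL-UCRL through transportation inequalities, which turn one bound on a divergence into a deviation bound for every function. This *decoupling* means that the bias need not be known in advance. It also keeps the data usable when the reward is chosen, or changed, after the data have been seen. Their upper bound exceeds their lower bound by $\sqrt S$. We ask how much of this factor is due to decoupling itself.

**Main contributions.** Theorem 1 is a lower bound, local around a given kernel, for any guarantee that holds simultaneously for all rewards. It also applies to one fixed reward if the regret is measured against the algorithm's own optimistic gain. Theorem 3 is a lower bound for all algorithms when rewards change online. Theorem 6 gives an algorithm that matches these bounds on the classes described in Section 3. It multiplies each variance in the bound of Talebi and Maillard by $\rho_z$, and needs neither ergodicity nor their term $D\sqrt T$. When all occupancies are $O(1/S)$, the factor $\sqrt S$ disappears.

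**Related work.** For one fixed reward, Zhang and Ji (2019) and Boone and Zhang (2024) attain the minimax rate, and Zamir et al. (2026) obtain optimal variance-dependent bounds. Their concentration events depend on the reward, and we do not improve their results for that problem. Neu and Pike-Burke (2020) give a general treatment of confidence sets built separately for each pair. Osband and Van Roy (2017) argue that such sets are loose.

In episodic MDPs, the worst-case cost of handling all rewards is known. Jin et al. (2020) show that reward-free exploration needs $S$ times more samples. Wu et al. (2021) give upper and lower regret bounds with an extra $\sqrt S$ for adversarially chosen rewards. Our lower bounds show how this cost depends on the kernel. They use the paired perturbations of Paninski (2008) and, as Jin et al. do, a reward aligned with the perturbation.

The work closest to our upper bound is Al-Marjani et al. (2023). They use an inequality that is uniform over policies and rewards to show that reward-free exploration is cheaper in some episodic MDPs. Lemma 4 is a variance-aware counterpart of that inequality. The sum $\sum_z\rho_z$ is the average-reward analogue of the coverability coefficient of Xie et al. (2023).

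## 2 Background Material and the Joint-UCRL Algorithm

In a communicating MDP, the equation $g^\star+b^\star(s)=\max_a\{\mu(s,a)+p_{s,a}b^\star\}$ has a solution, and $\mathbb S(b^\star)\le D$ (Puterman, 1994; Bartlett and Tewari, 2009). We fix one solution for each MDP.

We represent the environment by a *table* $X=(X_{z,i})_{z,\,i\le T}$ of independent variables $X_{z,i}\sim p_z$. The $i$-th play of $z$ leads to $X_{z,i}$. Given the table and the algorithm's random seed, the run is determined for every reward. We consider three forms of decoupling.

- **Uniform guarantees.** The bound on $\mathfrak R_T(\mu)$ holds on one event for all $\mu$. A learner who knows $P$ has zero regret in this sense.
- **Uniform optimism.** The algorithm outputs a number $\tilde g_t$ at each step. It is *uniformly optimistic at level $\delta$* if, for every kernel, with probability at least $1-\delta$, we have $\tilde g_t\ge g^\star$ for all rewards and all $t\le T$. KL-UCRL is an example, with $\tilde g_t$ the optimal gain of its extended MDP. Analyses of optimistic algorithms usually bound the *optimistic regret*
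$$\mathfrak R^+_T=\mathfrak R_T+\sum_t(\tilde g_t-g^\star)_+ .$$
- **Changing rewards.** Time is divided into $M$ tasks. Before each task, an adversary who knows $P$ and the past trajectory announces its reward. Each gap is computed for the current reward.

**The Joint-UCRL algorithm.** The inputs are $T$, $\delta$ and $D$. With $n^+=\max(n,1)$, set
$$\beta=S\log\big(3A(T+1)^2\big)+\log\frac{2SAT^2}{\delta},\qquad w(p,n,f)=\sqrt{\frac{\mathbb V_p(f)}{n^+}}+\frac{\sqrt\beta\,\mathbb S(f)}{n^+}.$$
At the start of an episode, let $N_z$ be the number of plays of $z$ and $\hat p_z$ its empirical law (uniform if $N_z=0$). We identify a deterministic policy $\pi$ with its $S$ pairs. The confidence set consists of the kernels $P'$ of diameter at most $D$ such that
$$\sum_{z\in\pi}\left(\frac{(p'_z-\hat p_z)f}{w(\hat p_z,N_z,f)}\right)^2\le100\beta\quad\text{for all $\pi$ and all non-constant $f$.}\tag{1}$$

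The algorithm selects a kernel $\widetilde P$ in this set with the largest optimal gain $\tilde g$. It follows a policy that is greedy for the bias $\tilde b$ of $\widetilde P$. The episode ends when some pair $z$ has been played $N_z^+$ times within it, or when the reward changes.

The maximum exists because the set is compact and the gain is continuous on it. If the set is empty, any policy is used, with $\tilde g=1$.

## 3 Regret Lower Bounds

For a row with sorted probabilities $p_1\ge p_2\ge\cdots$, define
$$q_z=1-p_1,\qquad \Gamma_z=\frac1{q_z}\Big(\sum_{j\ge2}\sqrt{p_j}\Big)^2\quad(\text{when }q_z>0).$$
The number $\Gamma_z\in[1,S-1]$ is an effective support size, close to that of Bourel et al. (2020). Below, $c$ and $C$ are positive absolute constants.

**Theorem 1 (Local lower bound).** Let $P^\circ$ be a kernel and $\mathcal T$ a nonempty set of pairs. Suppose that $P^\circ$ remains communicating when $\mathcal T$ is deleted, and that $\Gamma_z\ge C\log(SA)$ on $\mathcal T$. For $z\in\mathcal T$, let $\underline\rho_z>0$ be at most the occupancy of $z$ when the other pairs of $\mathcal T$ are deleted. Put
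$$L_T=c\sqrt{T\sum_{z\in\mathcal T}\Gamma_z\,\underline\rho_z\,q_z}.$$
For all large $T$, there are finite families of kernels and of rewards with the following properties. The kernels have the supports of $P^\circ$ and lie within $O(T^{-1/2})$ of it. Every resulting MDP has $\mathbf V^\star_z\le q_z$ for all $z$. Moreover:

1. For every algorithm, some kernel of the family satisfies $\mathbb P\big(\max_\mu\mathfrak R_T(\mu)\ge L_T\big)\ge1/4$.
2. For every algorithm that is uniformly optimistic at level $1/16$ on these kernels, some kernel and some fixed reward satisfy $\mathbb P(\mathfrak R_T^+\ge L_T)\ge1/4$.

The algorithm may know $P^\circ$ and both families.

**Corollary 2.** Form $P^\circ$ from any communicating kernel by listing each action twice. Suppose that every non-deterministic row has $\Gamma_z\ge\kappa S\ge C\log(SA)$. Then Theorem 1 applies and, on every MDP of the family,
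$$L_T\ge\frac c2\sqrt{\kappa S\sum_z\rho_z\mathbf V^\star_zT}.$$

Indeed, take for $\mathcal T$ the second copies of the non-deterministic pairs, and $\underline\rho_z=\rho_z(P^\circ)$. For large $T$, the perturbed occupancies are at most twice these values.

Duplicated actions are not essential. Suppose that $A\ge2$, that all entries of $P^\circ$ lie in $[\kappa/S,1/(\kappa S)]$, and that $\kappa S\ge4C\log(SA)$. Let $\mathcal T$ contain all actions but the first. Then $\underline\rho_z=\kappa/S$ is admissible, $\rho_z\le1/(\kappa S)$, and $\Gamma_zq_z\ge\kappa S/4$. The same rate follows, up to a factor depending on $\kappa$.

In part 1, the worst reward may depend on the whole table. The next result uses only an adversary who sees the past. Let $B$ divide $S$ and $2B$ divide $A$, and split the states into $B$ equal blocks. The *block kernel* is
$$p^\circ_{s,a}=\tfrac12\,\mathrm{Unif}(\text{all states})+\tfrac12\,\mathrm{Unif}(\text{block } a\bmod B).$$

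**Theorem 3 (Changing rewards).** Let $S\ge C\log(SA)$ and let $T$ be large. For every algorithm, there are a kernel within $O(T^{-1/2})$ of the block kernel and an adversary with $\lceil S/8\rceil$ tasks such that
$$\mathbb E[\mathfrak R_T]\ge c\sqrt{BSAT}.$$

Both theorems are proved in Appendix A. The key step draws a sign vector that is independent of the observations but agrees with most of the signs hidden in one row. A reward built from this vector favours that row, yet the reward and the past observations do not reveal which row it is.

## 4 Concentration Inequalities Shared across States

KL-UCRL allows each row a normalized squared error of order $S$. For a given function, however, the rows of one policy cannot all be that far off. The next lemma gives them a single budget of this order.

**Lemma 4 (Joint transportation).** There is an event $\mathcal E$, depending only on $P$ and the table, with $\mathbb P(\mathcal E)\ge1-\delta$, on which:

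1. The empirical law $\hat p$ of any $n$ consecutive entries of any column $z$ satisfies $n\,\mathrm{KL}(\hat p,p_z)\le\beta$.
2. For all sample sizes $N_z\le T$, policies $\pi$ and non-constant $f$,
$$\sum_{z\in\pi}\left(\frac{(\hat p_z-p_z)f}{w(p_z,N_z,f)}\right)^2\le25\beta,\qquad \frac12\le\frac{w(\hat p_z,N_z,f)}{w(p_z,N_z,f)}\le2.$$

In particular, $P$ satisfies (1) on $\mathcal E$.

A martingale inequality along the trajectory would give an event that depends on the reward. We use the following substitute. It is a pathwise form of the total-variance argument used by Azar et al. (2017) and Zamir et al. (2026).

**Lemma 5 (Drift).** On $\mathcal E$, consider consecutive steps played with one deterministic policy, with visit counts $v_z$. Suppose that $\mathbb S(f)\le\Psi$, and that $p_zf-f(s)\ge y_z-e_z$ on the pairs played, where $y_z,e_z\ge0$. With $E=\sum_zv_ze_z$,
$$\sum_zv_z\mathbb V_{p_z}(f)\le4\Psi E+20\beta S\Psi^2,\qquad \sum_zv_zy_z\le2E+11\beta S\Psi.$$

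The proofs are in Appendix B.

## 5 Occupancy-Weighted Regret Bound for Joint-UCRL

**Theorem 6.** Let $P$ have diameter at most $D$. On $\mathcal E$, for every sequence of $M\ge1$ rewards and every choice of change times, Joint-UCRL satisfies $\tilde g_t\ge g^\star$ at all times, and
$$\mathfrak R_T\le\mathfrak R_T^+\le200\sqrt{\beta\log(eT)\sum_z\rho_z\mathbf V^\star_z\,T}+O\Big(\beta D^{3/2}S\big(M+SA\log(eT)\big)\Big).$$
When $M>1$, $\mathbf V^\star_z$ denotes the maximum over the tasks.

Since $\beta=\widetilde O(S)$, this is the announced rate.

**Sketch of proof.** The full proof is in Appendix C. Apply Cauchy–Schwarz to (1) in an episode of length $\tau$. The leading error is of order $\big(\beta\sum_zv_z^2\mathbf V^\star_z/N_z^+\big)^{1/2}$. Lemma 5 shows that $v_z\le2\rho_z\tau$ up to a remainder, so one of the two factors $v_z$ can be replaced by $2\rho_z\tau$. The other factor is absorbed by the logarithmic sum of $v_z/N_z^+$ over episodes. A second use of Lemma 5 controls the difference between $\tilde b$ and $b^\star$.

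**Illustrative example.** Near the block kernel, every row dominates one third of the uniform law. Hence $\mathbb S(b^\star)\le1+\frac23\mathbb S(b^\star)$, so $\mathbb S(b^\star)\le3$ for every reward. Also, $\rho_z$ is of order $B/S$. The worst-case leading terms, without logarithms, are as follows.

| | $B=1$ | General $B$ | $B=S$ |
|---|---|---|---|
| Bound of Talebi and Maillard | $S\sqrt{AT}$ | $S\sqrt{AT}$ | $S\sqrt{AT}$ |
| Optimal rate under each form of decoupling (Theorems 1, 3 and 6) | $\sqrt{SAT}$ | $\sqrt{BSAT}$ | $S\sqrt{AT}$ |
| Bound for one fixed reward (Zamir et al.) | $\sqrt{SAT}$ | $\sqrt{SAT}$ | $\sqrt{SAT}$ |

All these MDPs are ergodic, with bounded bias span and with hitting times at most $3S$ under every policy. The diameter of the block kernel is $2S/(B+1)$, which decreases as the problem gets harder. None of these three parameters accounts for the increase with $B$.

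## 6 Conclusion

The variance bound of Talebi and Maillard can be improved, without giving up decoupling, by weighting each variance with the occupancy of its pair. On the kernel classes of Section 3, no algorithm improves it further beyond logarithmic factors.

The lower bounds are asymptotic in $T$, and they need not match Theorem 6 for sparse kernels such as RiverSwim. Joint-UCRL needs a bound on the diameter, which enters only the remainder. We do not provide an efficient method for its planning step.

## Appendix A. Regret Lower Bounds

Asymptotic notation here refers to $T\to\infty$ with $P^\circ$, $\mathcal T$ and $\underline\rho$ fixed. It is uniform over algorithms.

### A.1 The hard instances

Call the pairs outside $\mathcal T$ *free*, and let $D_0$ be the diameter of the MDP they form. For $z\in\mathcal T$, list the states as $x_1,x_2,\dots$ so that their probabilities under $p^\circ_z$ satisfy $p_1\ge p_2\ge\cdots$. The index $i$ runs from $1$ to $\lfloor S/2\rfloor$. With $\lambda=10^{-7}$, define
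$$\ell_z=\sum_i\sqrt{p_{2i}},\qquad W=\sum_{z\in\mathcal T}\underline\rho_z\ell_z^2,\qquad \omega_z=\frac{\underline\rho_z\ell_z^2}{W},\qquad R=2\lambda\sqrt{WT},$$
$$n_z=\frac{\omega_z\underline\rho_zT}4,\qquad \varepsilon_{z,i}=\lambda\sqrt{\frac{p_{2i}}{n_z}},\qquad m_z=\sum_i\varepsilon_{z,i}.$$
Since $p_{2i}\ge p_{2i+1}$, we have $\ell_z^2\ge\Gamma_zq_z/4$. It therefore suffices to prove lower bounds of order $R$. Direct substitution gives
$$\underline\rho_zm_zT=R,\qquad n_zm_z=\frac{\omega_zR}4,\qquad \sum_i\varepsilon_{z,i}^2\le\frac{4m_z^2}{\Gamma_z}.\tag{2}$$

**Kernels.** Given signs $\theta=(\theta_{z,i})$, the kernel $P_\theta$ keeps the free rows. In row $z\in\mathcal T$, it adds $\theta_{z,i}\varepsilon_{z,i}$ to the probability of $x_{2i-1}$ and subtracts it from that of $x_{2i}$. For large $T$ we have $\varepsilon_{z,i}\le p_{2i}/2$. By $\mathrm{KL}\le\chi^2$, two versions of row $z$ that differ in $k$ signs satisfy
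$$\mathrm{KL}\le16k\lambda^2/n_z.\tag{3}$$

**Rewards.** Given $\sigma\in\{\pm1\}^S$, let $h=\sigma/8$ and
$$\mu_\sigma(z)=\tfrac12+h(s)-p^\circ_zh-\tfrac{m_z}{64}\,\mathbb I\{z\in\mathcal T\}.$$
These rewards lie in $[0,1]$ for large $T$. In the MDP $(P_\theta,\mu_\sigma)$, define the *advantage* $\alpha(z)=\mu_\sigma(z)-\frac12+p_zh-h(s)$. It vanishes on free pairs. For $z\in\mathcal T$, writing $\chi_{z,i}=\mathbb I\{\sigma(x_{2i-1})\ne\sigma(x_{2i})\}$,
$$\alpha(z)=\frac14\sum_i\varepsilon_{z,i}\,\chi_{z,i}\,\theta_{z,i}\,\sigma(x_{2i-1})-\frac{m_z}{64}.\tag{4}$$

**Lemma 7.** Let $d=b^\star-h$. For large $T$:

(a) $\mathbb S(d)=O(T^{-1/2})$, and $\mathbf V^\star_z\le q_z$ for all $z$.

(b) If all advantages are nonpositive, then $g^\star=1/2$ and $\varphi=-\alpha$.

(c) Suppose that $\alpha(z)\ge m_z/64$ and that all other advantages are nonpositive. Then $g^\star\ge\frac12+\frac R{128T}$. Moreover, on a reward-independent event of probability $1-o(1)$, any $\tau$ consecutive steps with at most $\underline\rho_z\tau/4$ plays of $z$ have regret at least $\frac{R\tau}{256T}-T^{1/4}$.

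*Proof.* The gain of a policy is $1/2$ plus its average advantage. Hence $\gamma:=g^\star-\frac12$ lies in $[0,\max\alpha]$ and is $O(T^{-1/2})$. By definition,
$$\varphi(z)=\gamma-\alpha(z)-\big(p_zd-d(s)\big).\tag{5}$$
On free pairs this gives $p_zd-d(s)\le\gamma$. Summing along a fastest free route between two states yields $\mathbb S(d)\le D_0\gamma$. This proves (b) and the first part of (a). For large $T$ we have $\mathbb S(b^\star)\le1/2$, and each row puts mass at most $3q_z/2$ outside one state. Thus $\mathbf V^\star_z\le q_z$.

For (c), keep only $z$ and the free pairs. The perturbation changes the occupancy of $z$ by at most $D_0\|p_z-p^\circ_z\|_1=o(1)$. Therefore $\gamma\ge\alpha(z)\underline\rho_z/2$, and (2) gives the first claim.

Let $\hat p_{u,n}$ be the empirical law of the first $n$ entries of column $u$, and let $\Xi=\sum_u\max_{n\le T}n\|\hat p_{u,n}-p_u\|_1$. Doob's inequality gives $\mathbb E\,\Xi\le S^2A\sqrt T$, so $\Xi\le T^{2/3}$ with probability $1-o(1)$. On that event, over any time interval,
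$$\Big|\sum_t\big(p_{z_t}d-d(s_t)\big)\Big|\le\mathbb S(d)(1+2\Xi)\le T^{1/4}.$$
Summing (5) gives regret at least $\alpha(z)\underline\rho_z\tau/4-T^{1/4}$, as required. ∎

For fixed $\theta$ and uniform $\sigma$, consider the conditions
$$\alpha(z)\le-\frac{m_z}{128},\qquad\sum_i\varepsilon_{z,i}\chi_{z,i}\ge\frac{m_z}4\qquad(z\in\mathcal T).\tag{6}$$
By (2), (4) and Hoeffding's inequality, each fails with probability at most $e^{-\Gamma_z/8192}$. For $C$ large, they all hold with probability at least $1-1/(50S)$.

### A.2 The coupling

Let $\theta_z$ be uniform, and put $\eta_{i,n}=\mathbb E[\theta_{z,i}\mid X_{z,1},\dots,X_{z,n}]$. Take the first $n\le n_z$ entries of column $z$ and an independent uniform $\sigma$. Independently for each $i$, define
$$\theta'_{z,i}=\begin{cases}\operatorname{sign}(\eta_{i,n})&\text{with probability }|\eta_{i,n}|,\\ \sigma(x_{2i-1})&\text{otherwise.}\end{cases}$$
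We say that the coupling *fails* if $\sum_i\varepsilon_{z,i}\mathbb I\{\theta'_{z,i}\ne\sigma(x_{2i-1})\}>m_z/16$.

**Lemma 8.** Given these $n$ entries, $\theta'_z$ has the posterior law of $\theta_z$. The conditional probability of failure is at most
$$F_z=\frac{16}{m_z}\sum_i\varepsilon_{z,i}\max_{j\le n_z}|\eta_{i,j}|,$$
and $\mathbb E F_z\le1/32$. If the coupling does not fail and the second condition of (6) holds, then $z$ has advantage at least $m_z/64$ under $\theta'_z$.

*Proof.* The likelihood of each entry involves at most one sign, so the posterior is a product law with means $\eta_{i,n}$. The variables $\theta'_{z,i}$ are independent with the same means. The bound by $F_z$ is Markov's inequality.

The number $\mathbb E|\eta_{i,n}|$ is the total variation distance between the laws of the sample given $\theta_{z,i}=1$ and given $\theta_{z,i}=-1$. By convexity, (3) and Pinsker's inequality, it is at most $3\lambda$. Since $|\eta_{i,n}|\le1$, Doob's $L^2$ inequality gives $\mathbb E\max_{j\le n_z}|\eta_{i,j}|\le2\sqrt{3\lambda}$. Hence $\mathbb EF_z\le32\sqrt{3\lambda}\le1/32$.

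Finally, (4) is at least $\frac14\big(\frac{m_z}4-\frac{m_z}8\big)-\frac{m_z}{64}=\frac{m_z}{64}$. ∎

### A.3 Proof of Theorem 1

Draw $\theta$ and $\sigma$ independently and uniformly, draw the table from $P_\theta$, and run the algorithm with reward $\mu_\sigma$. Let $N_T(z)$ be the total number of plays of $z$, and set
$$U=\sum_{z\in\mathcal T}\omega_z\,\mathbb I\{N_T(z)>n_z\}\in[0,1].$$

**Case 1: $\mathbb EU\ge1/2$.** Then $\mathbb P(U\ge1/4)\ge1/3$. Under (6), Lemma 7(b) and (2) give
$$\mathfrak R_T\ge\sum_{z\in\mathcal T}\frac{N_T(z)\,m_z}{128}\ge\frac{RU}{512}.$$
So $\mathfrak R_T\ge R/2048$ with probability at least $1/3-1/50>1/4$. The same holds conditionally on some value of $(\theta,\sigma)$, which proves both parts.

**Case 2: $\mathbb EU<1/2$.** Then some $z\in\mathcal T$ has $\mathbb P(N_T(z)\le n_z)>1/2$. Apply the coupling to this pair with $n=\lfloor n_z\rfloor$. Let $\theta'$ be $\theta$ with $\theta_z$ replaced by $\theta'_z$. Form a table $X'$ by redrawing from $P_{\theta'}$ the entries of column $z$ after the $n$-th.

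By Lemma 8, $(\theta',X',\text{seed})$ has the law of $(\theta,X,\text{seed})$. When $N_T(z)\le n_z$, the runs on $X$ and $X'$ with reward $\mu_\sigma$ coincide.

Let $G$ be the event that $N_T(z)\le n_z$, that (6) holds for $\theta$, and that the coupling does not fail. Then
$$\mathbb P(G)\ge\frac12-\frac1{50}-\frac1{32}>\frac25.$$
On $G$, the MDP $(P_{\theta'},\mu_\sigma)$ satisfies the hypothesis of Lemma 7(c).

For part 1, note that $n_z\le\underline\rho_zT/4$. With probability at least $2/5-o(1)$, the run on $X'$ therefore has regret at least $R/256-T^{1/4}$ in $(P_{\theta'},\mu_\sigma)$. Bound this regret by its maximum over all sign vectors, which depends only on $(\theta',X',\text{seed})$. Fixing a suitable value of $\theta'$ proves part 1.

For part 2, uniform optimism holds for $(P_{\theta'},X')$ with probability at least $15/16$. On its intersection with $G$, the common run has $\tilde g_t\ge\frac12+\frac R{128T}$ for all $t$. The original MDP $(P_\theta,\mu_\sigma)$ has gain $1/2$. Its optimistic regret is thus at least $R/128$, with probability more than $1/4$. In the original experiment $\sigma$ is independent of $(\theta,X,\text{seed})$, so we may fix a value of $(\theta,\sigma)$. ∎

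### A.4 Proof of Theorem 3

Let $\mathcal T=\{(s,a):a>A/2\}$, which has $Z=SA/2\ge S$ elements. A policy that aims at the block of $s$ from every other state shows that
$$\frac B{3S}\le\rho_z\le\frac{B+1}{2S},$$
and that $\underline\rho=B/(3S)$ is admissible. Each row has $\Gamma_z\ge\Gamma_zq_z\ge(S-1)^2/(2S)\ge S/8$. Section A.1 therefore applies after enlarging $C$, and $R$ is at least a constant times $\sqrt{BSAT}$.

All pairs of $\mathcal T$ share the values $m_z=m$ and $n_z=\bar n=\underline\rho T/(4Z)$. Each $u\in\mathcal T$ has a free twin at the same state with the same unperturbed row. Subtracting (5) for the two pairs gives
$$\varphi(u)\ge-\alpha(u)-(p_u-p_u^\circ)d=-\alpha(u)-O(1/T).$$
Hence, for large $T$,
$$\alpha(u)\le-m/128\quad\Longrightarrow\quad\varphi(u)\ge m/256.\tag{7}$$

**The adversary.** Draw $\theta$ uniformly. Use $M=\lceil S/8\rceil\le Z/4$ tasks of length $\tau=\lfloor T/M\rfloor$, ignoring leftover steps. A pair of $\mathcal T$ is *fresh* if it has been played at most $\bar n$ times and has never been a target. A task is *active* if at least $Z/2$ pairs are fresh when it starts.

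In an active task, the adversary picks a uniform fresh *target* $z$. It forms the coupling from the samples of $z$ seen so far, and draws $\sigma$ from its conditional law given $\theta'_z=\theta_z$. It then announces $\mu_\sigma$. In an inactive task it announces any reward.

Condition on the seed, on the past, and on the earlier targets and their signs. The likelihood factorizes over the remaining rows, so their signs are independent and follow their own posteriors. By Lemma 8, an active task then has the law of the following experiment:

1. Draw $\theta$ from its posterior, a uniform $\sigma$, and a uniform fresh $z$, independently.
2. Replace $\theta_z$ by $\theta'_z$, and run the task.

In this experiment (6) fails, before the replacement, with probability at most $1/(50S)$. The probability that the task is active and its coupling fails is at most $\frac2Z\sum_z\mathbb EF_z\le1/16$.

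**One task.** Let $K=\lfloor\underline\rho\tau/4\rfloor$. Stop observing when the task ends or when it has used $K$ plays in $\mathcal T$. Let $N$ be the number of plays of the target up to that time.

Compare with the reference experiment that omits the replacement. There the run is independent of $z$, so $\mathbb E_{\rm ref}N\le2K/Z$ and $\mathbb P_{\rm ref}(N>K/2)\le4/Z$. By the chain rule and (3) with $k\le S/2$, the divergence from the reference experiment to the actual one is at most
$$\frac{2K}Z\cdot\frac{8S\lambda^2}{\bar n}\le\frac{16S\lambda^2}M\le128\lambda^2.$$
Pinsker's inequality gives $\mathbb P(N>K/2)\le4/Z+8\lambda\le1/16$.

Suppose that $N\le K/2$, that (6) holds, that the coupling does not fail, and that the event of Lemma 7(c) holds. If the task uses $K$ plays in $\mathcal T$, at least $K/2$ of them have gap at least $m/256$, by (7). Otherwise Lemma 7(c) applies. In both cases the task has regret at least $R/(4096M)$ for large $T$. So the probability that a given task is active and has smaller regret is at most $1/4$.

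**All tasks.** If all tasks are active with probability at least $1/2$, summing over tasks gives $\mathbb E\,\mathfrak R_T\ge R/2^{14}$.

Otherwise, with probability at least $1/2-1/50$, some task is inactive and (6) held in all earlier tasks. At the first inactive task, at least $Z/2-M\ge Z/4$ pairs that were never targets have been played more than $\bar n$ times. By (7), the regret is then at least $Z\bar nm/1024=R/4096$. Again $\mathbb E\,\mathfrak R_T\ge R/2^{14}$.

Some value of $\theta$ attains this average. ∎

## Appendix B. Concentration Inequalities

Let $\mathsf H^2=\sum_x(\sqrt{q(x)}-\sqrt{p(x)})^2$, so that $\mathsf H^2\le\mathrm{KL}(q,p)$. We use the standard inequalities
$$|(q-p)f|\le2\mathsf H\sqrt{\mathbb V_p(f)}+\mathsf H^2\,\mathbb S(f),\qquad\Big|\sqrt{\mathbb V_q(f)}-\sqrt{\mathbb V_p(f)}\Big|\le\mathsf H\,\mathbb S(f).\tag{8}$$
For the first, multiply $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ by $f-pf$ and apply Cauchy–Schwarz. For the second, apply the triangle inequality to $\|\sqrt q\,(f-pf)\|_2\ge\sqrt{\mathbb V_q(f)}$, and then exchange $p$ and $q$.

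### B.1 Proof of Lemma 4

The method of types gives $\mathbb P(n\,\mathrm{KL}(\hat p,p)>\beta)\le(n+1)^Se^{-\beta}$ (Cover and Thomas, 2006, Chapter 11). There are at most $SAT^2$ windows, so part 1 fails with probability at most $\delta/2$. When it holds, (8) gives the comparison of the two widths. This includes $N_z=0$, since $\mathsf H^2\le2\le\beta$.

Write $Y_z(f)=|(\hat p_z-p_z)f|/w(p_z,N_z,f)$. Under part 1, (8) gives $Y_z(f)^2\le4\beta$. By affine invariance, we may assume that $\min f=0$ and $\max f=1$.

Fix $f$, $\pi$ and the sample sizes. For $N_z\ge1$, Bernstein's inequality states that
$$\mathbb P\Big(|(\hat p_z-p_z)f|>\sqrt{2x\,\mathbb V_{p_z}(f)/N_z}+x/(3N_z)\Big)\le2e^{-x}.$$
For $x\le2\beta$, the threshold is at most $\sqrt{2x}\,w(p_z,N_z,f)$. So $J_z=\min(Y_z(f)^2,4\beta)$ satisfies $\mathbb P(J_z>y)\le2e^{-y/2}$ for all $y\ge0$, and hence $\mathbb Ee^{J_z/4}\le3$. The last bound also holds when $N_z=0$, since then $Y_z\le1$. By independence of the columns,
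$$\mathbb P\Big(\sum_{z\in\pi}J_z>4\beta\Big)\le3^Se^{-\beta}.$$
Take a union bound over the $A^S$ policies, the $(T+1)^S$ choices of sample sizes, and the at most $(T+1)^S$ functions with values in multiples of $1/T$. The total is at most $\delta/2$.

For general $f$, let $f'$ be $f$ rounded down to this grid. Then $\mathbb S(f-f')\le1/T\le w(p_z,N_z,f)/\sqrt\beta$. It follows that $w(p_z,N_z,f')\le2w(p_z,N_z,f)$ and $Y_z(f)\le2Y_z(f')+1/\sqrt\beta$. Therefore
$$\Big(\sum_{z\in\pi}Y_z(f)^2\Big)^{1/2}\le4\sqrt\beta+\sqrt{S/\beta}\le5\sqrt\beta.\qquad∎$$

### B.2 Proof of Lemma 5

Write $\mathcal V(f)=\sum_zv_z\mathbb V_{p_z}(f)$. The steps read at most $S$ windows of the table. Telescoping, Lemma 4(1), (8) and Cauchy–Schwarz give, for every $f$,
$$\sum_zv_z\big(p_zf-f(s)\big)\le2\sqrt{\beta S\,\mathcal V(f)}+2\beta S\,\mathbb S(f).\tag{9}$$

Shift $f$ into $[0,\Psi]$. Since $f(s)-p_zf\le e_z$,
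$$\mathbb V_{p_z}(f)\le p_zf^2-f(s)^2+2\Psi e_z.$$
Squaring is $2\Psi$-Lipschitz on $[0,\Psi]$, so $\mathcal V(f^2)\le4\Psi^2\mathcal V(f)$. Applying (9) to $f^2$ gives
$$\mathcal V(f)\le4\Psi\sqrt{\beta S\,\mathcal V(f)}+2\beta S\Psi^2+2\Psi E\le\tfrac12\mathcal V(f)+10\beta S\Psi^2+2\Psi E,$$
which is the first claim. Applying (9) to $f$ then gives
$$\sum_zv_zy_z-E\le\frac{\mathcal V(f)}{4\Psi}+6\beta S\Psi\le E+11\beta S\Psi.\qquad∎$$

## Appendix C. Regret Upper Bound for Joint-UCRL

We prove Theorem 6. The argument is deterministic on $\mathcal E$, so it holds for all rewards at once. Since $P$ belongs to every confidence set, $\tilde g\ge g^\star$ in every episode.

Fix an episode with length $\tau$, initial counts $N_z$ and visit counts $v_z\le N_z^+$. Combine (1) with Lemma 4(2). The vector with entries $(\tilde p_z-p_z)f/w(p_z,N_z,f)$, over the pairs of the policy, has Euclidean norm at most $20\sqrt\beta+5\sqrt\beta$. By Cauchy–Schwarz, for every $f$,
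$$\sum_zv_z|(\tilde p_z-p_z)f|\le25\sqrt{\beta\sum_z\frac{v_z^2\,\mathbb V_{p_z}(f)}{N_z^+}}+25\beta\sqrt S\,\mathbb S(f).\tag{10}$$

**Step 1: reduction to the true bias.** Let $d=\tilde b-b^\star$, so that $\mathbb S(d)\le2D$. On the pairs played, the two optimality equations give
$$p_zd-d(s)=y_z-(\tilde p_z-p_z)\tilde b,\qquad y_z:=\tilde g-g^\star+\varphi(z)\ge0.$$
Set $e_z=|(\tilde p_z-p_z)\tilde b|$, $E=\sum_zv_ze_z$ and $Q=\sum_zv_z^2\mathbf V^\star_z/N_z^+$. Apply (10) to $b^\star$ and to $d$, using $v_z\le N_z^+$ for the latter:
$$E\le25\sqrt{\beta Q}+25\sqrt{\beta\,\mathcal V(d)}+75\beta\sqrt SD.$$
By Lemma 5, $\mathcal V(d)\le8DE+80\beta SD^2$. Hence
$$25\sqrt{\beta\,\mathcal V(d)}\le\frac{\mathcal V(d)}{16D}+2500\beta D\le\frac E2+O(\beta SD),$$
and $E\le50\sqrt{\beta Q}+O(\beta SD)$. The second part of Lemma 5 bounds the optimistic regret of the episode:
$$\sum_zv_zy_z\le100\sqrt{\beta Q}+O(\beta SD).\tag{11}$$

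**Step 2: the occupancies.** Fix $z$, and let $-f$ be the optimal bias for the reward $\mathbb I\{\cdot=z\}$. Then $\mathbb S(f)\le D$, and every pair $u=(s,a)$ satisfies
$$p_uf-f(s)\ge\mathbb I\{u=z\}-\rho_z.$$
Lemma 5 gives $v_z\le2\rho_z\tau+11\beta SD$. At most $S$ pairs are played and $\mathbf V^\star_z\le D^2$, so
$$Q\le2\tau\sum_z\rho_z\mathbf V^\star_z\frac{v_z}{N_z^+}+11\beta S^2D^3.\tag{12}$$

**Step 3: summation.** Each pair ends at most $1+\log_2T$ episodes, so there are at most $M+SA(1+\log_2T)$ episodes. The $j$-th play of $z$ occurs in an episode with $N_z^+\ge j/2$. The sum of $v_z/N_z^+$ over episodes is therefore at most $2\log(eT)$.

Insert (12) into (11), and apply Cauchy–Schwarz over the episodes, whose lengths sum to $T$. This gives
$$\mathfrak R^+_T\le200\sqrt{\beta\log(eT)\sum_z\rho_z\mathbf V^\star_z\,T}+O\Big(\beta D^{3/2}S\big(M+SA\log(eT)\big)\Big).\qquad∎$$
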